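# Round Trade-offs for Constraint Problems with Sparse Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thorstensen showed that a constraint satisfaction problem (CSP) with global constraints or subproblems reduces to a table CSP on the same hypergraph, provided that it allows partial assignment checking and has sparse intersections. The reduction consults the constraints in sequence, with one round of checks for each intersection variable. We determine how much of this interaction can be removed.

Suppose that each of $m$ constraints has at most $n$ intersection variables, with domains of size at most $n$, and that every subset of these variables has at most $N$ locally consistent assignments. Assume that $n$ is large and $n\le N\le 2^{n^{1/4}}$. For every $r\ge2$, we carry out the reduction in $r$ rounds with $m^2N^{O(1+(\log n)/r)}$ checks.

This exponent is optimal up to a constant factor, even for two Boolean constraints and for randomized algorithms that only decide satisfiability. The lower bound on checks holds when each constraint has at most $N$ satisfying assignments. If the constraints may be larger, it also holds for the number of bits that two solvers must exchange in $r$ arbitrary messages. Thus $\Theta(\log n)$ rounds are necessary and sufficient for a cost polynomial in $N$. The lower bounds are unconditional, and measure checks and communication rather than running time.

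## 1 Introduction

Structural methods solve a constraint problem by splitting it into parts and passing information between them. For table constraints these methods parallelize well: instances of bounded hypertree width can be decided in LOGCFL [5]. Global constraints are harder to handle, because the information to be passed may be far larger than the description of the constraint.

Thorstensen [16] found two conditions that remove this obstacle. First, one must be able to check whether a partial assignment extends to a satisfying assignment of a constraint. Second, the instance must have *sparse intersections*: every subset of the variables that a constraint shares with the others must have few assignments that pass all the checks. Each constraint can then be replaced by a small table, computed by the enumeration algorithm of Grohe and Marx [6]. The same argument applies when the parts are whole subproblems, which extends a result of Cohen and Green [3]. A similar condition on all subsets appears in Marx's work on submodular width [13].

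Sparsity is a property of the instance as a whole, and no single part need be small. Accordingly, the reduction of [16] is interactive. It adds one variable at a time and consults the constraints again after each addition. One would prefer to compile each part separately, or to consult the parts only a few times.

In this paper, we establish how far the reduction can be improved in this direction. Let $n$ bound the number of shared variables of a constraint and their domain sizes, and let $N$ be the sparsity bound. For large $n$, for $n\le N\le 2^{n^{1/4}}$ and for $r\ge2$, the best cost achievable in $r$ rounds on two constraints is
$$N^{\Theta(1+(\log n)/r)}.$$

The upper bound (Section 3) holds for any number of constraints. Plain divide and conquer gives polynomial cost in $O(\log n)$ rounds, but with $r$ rounds its exponent is about $n^{1/r}$. We bring the exponent down to $O(1+(\log n)/r)$ by combining a Sauer–Shelah type bound with a small family of variable sets that can be maintained from one scale to the next.

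We prove two matching lower bounds. The first (Section 4) concerns algorithms that access the constraints only through checks. Its hard instances consist of two tables with at most $N$ rows each. The second (Section 5) allows the solvers of two subproblems to exchange any messages at all. Its hard instances are necessarily larger, since a solver could otherwise send its whole subproblem. It shows that no way of summarizing subproblems in $N^{O(1)}$ bits can replace logarithmically many rounds of interaction.

Earlier work has studied rounds in related settings. Karp, Upfal and Wigderson [8] proved lower bounds for parallel search with independence oracles, and Section 4 follows their pattern of revealing a random structure one layer per round. Berkholz [2] bounded the depth of local consistency propagation, which is one particular inference rule. Sağlam and Tardos [15] determined the round trade-off for disjointness of two small sets. There, a single message of nearly linear length already suffices, whereas in our setting only the common projections are small.

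Section 5 reduces from pointer chasing [14, 17, 12]. The idea of letting each player list the paths consistent with their own pointers is taken from Klauck et al. [9]. Our contribution there is an encoding of paths under which the two lists have few common projections on *every* set of variables. We know of no earlier round trade-off for sparse intersections.

## 2 Preliminaries

In this section, we recall the setting of [16] and define two measures of interaction. We write $\log$ for the binary logarithm and $[M]$ for $\{1,\dots,M\}$.

### 2.1 Sparse Intersections

A CSP instance $P$ consists of variables with finite domains and a set of constraints. Each constraint has a set of variables, its *scope*, and a set of satisfying assignments to that scope, represented in any way. A subproblem can be viewed as a single constraint, so all our statements also apply to the subproblem decompositions of [16].

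**Definition 1 (Checks and probes).** A *check* asks whether an assignment to part of the scope of a constraint extends to a satisfying assignment of that constraint.

To *probe* an assignment to a set $X$ is to check its restriction against every constraint whose scope meets $X$. We write $\mathsf{sol}(X)$ for the set of assignments to $X$ that pass all these checks.

In the notation of [16], this set is $\mathsf{sol}(\mathsf{pj}_X(P))$. Note that restricting a member of $\mathsf{sol}(X)$ to $Y\subseteq X$ gives a member of $\mathsf{sol}(Y)$. The set $\mathsf{sol}(\emptyset)$ consists of the empty assignment.

**Definition 2 (Sparsity).** The *intersection variables* $\mathsf{iv}(c)$ of a constraint $c$ are the variables of its scope that occur in another constraint. An instance is *$(n,N)$-sparse* if, for every constraint $c$,

1. $\mathsf{iv}(c)$ has at most $n$ variables, each with at most $n$ domain values, and
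2. $|\mathsf{sol}(X)|\le N$ for every $X\subseteq\mathsf{iv}(c)$.

A class has sparse intersections in the sense of [16] when its instances are $(|P|,|P|^{O(1)})$-sparse, where $|P|$ is the size of $P$.

The reduction of [16] replaces each constraint $c$ by the table $\mathsf{sol}(\mathsf{iv}(c))$, padded with a dummy value on the rest of the scope. This preserves the hypergraph. It also preserves satisfiability, provided that each constraint is satisfiable on its own, which one initial check per constraint will verify. Our task is therefore to compute these tables.

**Example 1.** Arrange $n=q^2$ Boolean variables in a grid. One constraint requires all ones to lie in a single row, and another requires them to lie in a single column. Each constraint has at least $2^q$ satisfying assignments. However, a partial assignment passes both checks only if it contains at most one 1. The instance is thus $(n,n+1)$-sparse.

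### 2.2 Rounds and Messages

**Definition 3 (Rounds).** An *$r$-round algorithm* is given the scopes, the domains, $n$ and $N$. It submits $r$ batches of checks, each of which may depend on the answers to earlier batches. It has no other access to the constraints. Its *cost* is the worst-case total number of checks.

Our lower bounds use *Boolean pairs*: instances with two constraints $R_A,R_B\subseteq\{0,1\}^V$ on the same set $V$ of $n$ variables. The hypergraph of such an instance has a single hyperedge. Writing $\pi_X$ for projection, we have $\mathsf{sol}(X)=\pi_X(R_A)\cap\pi_X(R_B)$ for nonempty $X$.

**Definition 4 (Messages).** In an *$r$-message protocol* for Boolean pairs, Alice knows $R_A$ and Bob knows $R_B$. They alternately send at most $r$ messages in total, with the first speaker fixed by the protocol. The last receiver then decides whether $R_A\cap R_B\ne\emptyset$. The *cost* is the worst-case total number of bits sent.

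Randomized algorithms and protocols may err with probability at most $1/3$. The players share their random bits, and local computation is free.

**Lemma 1.** *An $r$-round algorithm of cost $q$ that decides a class of Boolean pairs yields an $r$-message protocol of cost at most $q$ for that class.*

*Proof.* Both players simulate the algorithm. The first message contains Alice's answers for round 1. For $i\ge2$, message $i$ contains its sender's answers for rounds $i-1$ and $i$. By induction, the receiver of message $i$ knows all answers for rounds $1,\dots,i$, and hence the checks of round $i+1$. Each answer is sent at most once. ∎

We will use two known lower bounds. In *$d$-step pointer chasing* on $[M]$, Alice has $f_A:[M]\to[M]$ and Bob has $f_B:[M]\to[M]$. Let $p_0=1$, let $p_j=f_A(p_{j-1})$ for odd $j$, and let $p_j=f_B(p_{j-1})$ for even $j\geq 2$. The players must determine the parity of $p_d$.

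**Theorem 1 ([12, Corollary 1.3], improving [14, 17]).** *A randomized protocol for $d$-step pointer chasing on $[M]$ that has at most $d-1$ messages, starts with Alice, and has its output determined by the transcript, sends $\Omega(M/d)$ bits.*

An $r$-message protocol in our sense can be put in this form by adding at most two one-bit messages. Theorem 1 therefore applies to it with $d=r+3$.

**Theorem 2 ([7]).** *Deciding whether two subsets of $[N]$ are disjoint requires $\Omega(N)$ bits of randomized communication, for any number of messages.*

For $N\le 2^n$, identify $[N]$ with a set of Boolean assignments. Theorem 2 and Lemma 1 then give the following.

**Corollary 1.** *Let $N\le2^n$. Every algorithm or protocol that decides Boolean pairs with $|R_A|,|R_B|\le N$ has cost $\Omega(N)$.*

## 3 Building the Tables in Few Rounds

Fix an $(n,N)$-sparse instance with $n,N\ge2$, and let $I=\mathsf{iv}(c)\neq\emptyset$ for some constraint $c$. Throughout this section $k=\lfloor\log N\rfloor+1$, so that $N<2^k$.

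Suppose that we know $\mathsf{sol}(X)$ for each of $w$ disjoint sets $X$. Trying all combinations to find $\mathsf{sol}$ of their union takes up to $N^w$ probes. We are going to show that knowing $\mathsf{sol}$ for unions of up to $k$ of the sets leaves far fewer candidates. The difficulty will be to keep that extra knowledge available as the sets grow.

### 3.1 Sets with Small Projections

The next lemma is a variant of the Sauer–Shelah lemma. Its proof is the compression argument of Alon [1] and Frankl [4].

**Lemma 2.** *Let $F\subseteq D_1\times\dots\times D_q$, where the $D_i$ are finite. If every projection of $F$ onto at most $k$ coordinates has at most $N$ elements, then $|F|\le N\sum_{i<k}\binom qi$.*

*Proof.* Identify each $D_i$ with $\{0,\dots,|D_i|-1\}$. An *$i$-line* of a set of tuples is a maximal subset whose members agree outside coordinate $i$. To compress $F$ at $i$, replace the $i$th entries in each $i$-line of size $s$ by $0,\dots,s-1$. This preserves $|F|$ and every projection that omits $i$.

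In a projection that includes $i$, each $i$-line is a union of images of $i$-lines of $F$. Its size is at least the largest of their sizes before compression, and equal to it afterwards. Hence no projection grows.

A compression that changes $F$ lowers the sum of all entries. We may therefore assume that $F$ is closed under decreasing entries. A tuple with $k$ or more nonzero entries would then give a projection onto $k$ coordinates with at least $2^k>N$ elements. So every tuple has a support of size less than $k$. The tuples with a given support have distinct projections onto it, so there are at most $N$ of them. ∎

### 3.2 Compact Sets of Blocks

Given $r\ge2$, let
$$h=\min\{\lfloor r/2\rfloor,\lceil\log n\rceil\},\qquad w=\lceil n^{1/h}\rceil,\qquad Q=(2w)^k.$$

Number the variables of $I$ consecutively from 0. For $0\le\ell\le h$, *block $j$ of level $\ell$* consists of the variables with numbers in $[jw^\ell,(j+1)w^\ell)$. We ignore empty blocks. Thus the blocks of level 0 are single variables, and $I$ is the only block of level $h$. A block of level $\ell+1$ is the union of at most $w$ blocks of level $\ell$, its *children*.

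For a set $J$ of block numbers at level $\ell$, let $X_\ell(J)$ be the union of those blocks.

**Definition 5 (Compact set).** The *spread* of $J=\{j_1<\dots<j_p\}$ is
$$\mathsf{sp}(J)=\prod_{i=1}^{p-1}2(j_{i+1}-j_i).$$
The set $J$ is *compact* if $1\le|J|\le k$ and $\mathsf{sp}(J)\le Q^2$.

**Lemma 3.**

1. *Each level has at most $2nQ^4$ compact sets.*
2. *Every compact set can be partitioned into at most two sets of spread at most $Q$.*
3. *If a set $J$ at level $\ell+1$ has spread at most $Q$, then every nonempty set of at most $k$ children of blocks in $J$ is compact.*

*Proof.* (1) A set is determined by its least element and its sequence of gaps. The sum of $\mathsf{sp}^{-2}$ over all finite gap sequences is
$$\sum_{p\ge0}\Big(\sum_{g\ge1}\frac1{4g^2}\Big)^p=\sum_{p\ge0}\Big(\frac{\pi^2}{24}\Big)^p<2.$$
Hence at most $2Q^4$ sequences have spread at most $Q^2$. There are at most $n$ choices for the least element.

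(2) Take the longest initial segment of spread at most $Q$. If any elements remain, then the spread of this segment times the factor for the next gap exceeds $Q$. The remaining elements therefore have spread less than $Q$.

(3) Deleting an element never increases the spread, since $2(g+g')\le 2g\cdot2g'$ for positive integers $g,g'$. Let $J'$ be a set of at most $k$ children, and let $J^*\subseteq J$ be the set of their parents. Then $\mathsf{sp}(J^*)\le Q$.

Two consecutive members of $J'$ with the same parent contribute a factor of at most $2w$ to $\mathsf{sp}(J')$. If their parents are at distance $g\ge1$, they contribute at most $2(g+1)w\le 2w\cdot2g$. Pairs of the second kind correspond one-to-one to consecutive pairs in $J^*$. It follows that $\mathsf{sp}(J')\le(2w)^k\,\mathsf{sp}(J^*)\le Q^2$. ∎

### 3.3 The Algorithm

Let $J$ be a set at level $\ell+1$ with $|J|\le k$ and $\mathsf{sp}(J)\le Q$. A *candidate* for $J$ is an assignment to $X_{\ell+1}(J)$ whose restriction to $X_\ell(J')$ lies in $\mathsf{sol}(X_\ell(J'))$, for every nonempty set $J'$ of at most $k$ children of blocks in $J$. By Lemma 3(3), all these sets $J'$ are compact.

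**Algorithm 1** (Compute $\mathsf{sol}(I)$). All compact sets of a level are processed in parallel.

1. For each compact $J$ at level 0, divide $X_0(J)$ into $h$ groups of at most $\lceil k/h\rceil$ variables. In round $i=1,\dots,h$, take each assignment that survived on the first $i-1$ groups, and probe all its extensions to group $i$.
2. For $\ell=0,\dots,h-1$, do the following in round $h+\ell+1$. Partition each compact $J$ at level $\ell+1$ as in Lemma 3(2). List the candidates for each part, and probe every combination of one candidate from each part.
3. Return the surviving assignments for the single block of level $h$.

**Theorem 3.** *Let $n,N,r\ge2$. For an $(n,N)$-sparse instance with $m$ constraints, all the tables $\mathsf{sol}(\mathsf{iv}(c))$ can be computed by a deterministic $r$-round algorithm of cost*
$$m^2\,n^{O(1)}\,N^{O(1+(\log n)/r)}.$$
*Apart from the checks, the running time is polynomial in this bound and the size of the instance.*

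*Proof.* We claim that after round $h+\ell$, Algorithm 1 knows $\mathsf{sol}(X_\ell(J))$ for every compact $J$ at level $\ell$. For $\ell=0$ this holds because $\mathsf{sol}$ is closed under restriction.

If the claim holds for $\ell$, then the candidates at level $\ell+1$ can be determined without further checks. Every member of $\mathsf{sol}(X_{\ell+1}(J))$ restricts to a candidate for each part of $J$, so it is probed. This proves the claim, and the algorithm returns $\mathsf{sol}(I)$ after $2h\le r$ rounds.

In step 1, the number of probes per round and compact set is at most $Nn^{\lceil k/h\rceil}\le nNw^k$.

For step 2, view a candidate as a tuple with one coordinate for each child block. There are at most $kw$ coordinates. By sparsity, the set of candidates satisfies the hypothesis of Lemma 2, so its size is at most
$$N\sum_{i<k}\binom{kw}{i}\le N(ew)^k.$$
Step 2 thus makes at most $N^2(ew)^{2k}$ probes per round and compact set.

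To list the candidates, add one child block at a time, trying its at most $N$ assignments and testing the at most $(ew)^k$ conditions on the blocks added so far. Lemma 2 bounds each intermediate list in the same way.

Since $w\ge2$ and $N<2^k$, Lemma 3(1) shows that the total number of probes is $n^{O(1)}w^{O(k)}$. We have $1/h\le3/r+1/\log n$, and so $w\le4n^{3/r}$. Together with $k\le2\log N$, this gives
$$w^k\le N^{4+6(\log n)/r}.$$
Finally, a probe takes at most $m$ checks, and we run the algorithm for all $m$ constraints in parallel. ∎

## 4 Constraints with Few Solutions

The simplest source of sparse intersections is a family of constraints that each have few satisfying assignments. In this section, we show that Theorem 3 cannot be improved even in that case.

The construction hides a solution behind a nested sequence of sets of variables. A round of checks can discover the next set in the sequence, but is unlikely to see beyond it.

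**Theorem 4.** *Let $n$ be sufficiently large, $n\le N\le2^{n^{1/4}}$ and $r\ge1$. Every randomized $r$-round algorithm that decides Boolean pairs on $n$ variables with $|R_A|,|R_B|\le N$ has cost $N^{\Omega(1+(\log n)/r)}$.*

*Proof.* If $r>(\log n)/4$, apply Corollary 1. Otherwise, let
$$k=\lfloor(\log N)/2\rfloor,\qquad \rho=n^{-1/(2r)}\le\tfrac14,\qquad s=2^k\lceil2k\ln(2n)\rceil.$$
For large $n$ we have $rs+1\le N$.

*Two fixed families.* Choose $\mathcal W_A,\mathcal W_B\subseteq\{0,1\}^V$, each of size at most $s$, such that

- every assignment to at most $k$ variables extends to a member of each family, and
- every member of $\mathcal W_A$ differs from every member of $\mathcal W_B$ in at least $n/4$ places.

As usual for universal sets [10], $s$ random assignments will do for each family. The first property fails with probability at most $2(2n)^ke^{-s2^{-k}}=o(1)$. By Hoeffding's inequality, the second fails with probability at most $s^2e^{-n/8}=o(1)$.

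*The instances.* Choose $\sigma\in\{0,1\}^V$ uniformly. Let $U_0=V$, and for $j<r$ obtain $U_{j+1}$ by keeping each element of $U_j$ independently with probability $\rho$. Write $\sigma[j,u]$ for the assignment that equals $u$ on $U_j$ and $\sigma$ elsewhere.

For $1\le j\le r$, let $P^j$ be the Boolean pair with constraints
$$R_Z^j=\{\sigma[\ell,u]:1\le\ell\le j,\ u\in\mathcal W_Z\},\qquad Z\in\{A,B\}.$$
Let $P^+$ be obtained from $P^r$ by adding $\sigma$ to both constraints. All these constraints have at most $N$ satisfying assignments, and $P^+$ is satisfiable.

On $U_r$, every member of $R_Z^r$ agrees with a member of $\mathcal W_Z$. Hence $P^r$ is unsatisfiable if every pair in $\mathcal W_A\times\mathcal W_B$ differs somewhere on $U_r$. Each variable lies in $U_r$ independently with probability $n^{-1/2}$, so this fails with probability at most $s^2e^{-\sqrt n/4}=o(1)$.

*A reference run.* Consider an algorithm of cost $q$, and fix its random bits. In the *reference run*, we answer round $j$ according to $P^j$, and stop the algorithm if it attempts more than $q$ checks in total.

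Let $\mathcal F_j$ consist of $U_0,\dots,U_j$ and the values of $\sigma$ outside $U_j$. This information determines $P^1,\dots,P^j$, and hence the checks of round $j+1$. Call a check of an assignment $\theta$ in round $j+1$ *lucky* if

- $\theta$ agrees with $\sigma$ on all its variables in $U_j\setminus U_{j+1}$, and
- $\theta$ has more than $k$ variables in $U_{j+1}$.

A check in round $j+1$ that is not lucky has the same answer in $P^{j+1}$, $P^r$ and $P^+$. To see this, note that the constraints of these three instances are nested. Suppose that $\theta$ extends to a member of $R_Z^r\cup\{\sigma\}$ that is not in $R_Z^{j+1}$. That member agrees with $\sigma$ outside $U_{j+1}$, and so does $\theta$. As the check is not lucky, $\theta$ has at most $k$ variables in $U_{j+1}$. Some $u\in\mathcal W_Z$ agrees with $\theta$ on those variables, and then $\sigma[j+1,u]\in R_Z^{j+1}$ extends $\theta$.

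Now condition on $\mathcal F_j$, and suppose that $\theta$ has $y$ variables in $U_j$. The check is lucky with probability
$$\sum_{i>k}\binom yi\rho^i\Big(\frac{1-\rho}2\Big)^{y-i}\le2^{-y}\sum_{i>k}\binom yi(2\rho)^i\le(2\rho)^k.$$
The reference run therefore contains a lucky check with probability at most $q(2\rho)^k$. If it contains none, then by induction on the rounds it coincides with the actual runs on both $P^r$ and $P^+$.

Averaged over the instances and the random bits, a correct algorithm accepts $P^+$ with probability at least $2/3$, and $P^r$ with probability at most $1/3+o(1)$. Thus $q(2\rho)^k\ge1/4$ for large $n$. Since $2\rho\le\sqrt\rho$ and $k\ge(\log N)/3$, we obtain
$$q\ge\tfrac14\,n^{k/(4r)}\ge\tfrac14\,N^{(\log n)/(12r)}.$$
As $(\log n)/r\ge4$, this is the required bound. ∎

Taking $N=n$ gives a class of table instances of size polynomial in $n$. This class has sparse intersections, allows partial assignment checking in polynomial time, and has acyclic hypergraphs. It satisfies all the hypotheses of [16], yet polynomially many checks suffice to decide it only if they are spread over $\Omega(\log n)$ rounds.

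## 5 Subproblems and Arbitrary Messages

The instances of Section 4 are easy if a solver may send its whole table. One might therefore suspect that the lower bound reflects a weakness of partial assignment checking, and that better summaries of the subproblems would avoid it. We are going to show that they would not.

### 5.1 Encoding Paths

Let $S_{j,x}\subseteq V$ be sets indexed by $j\in[d]$ and $x\in[M]$. We call $j$ the *layer* of the index $(j,x)$.

**Definition 6 (Path encoding).** For a path $p=(p_1,\dots,p_d)\in[M]^d$, let $U_0(p)=V$ and
$$U_j(p)=S_{1,p_1}\cap\dots\cap S_{j,p_j}.$$
The *depth* of a variable $v$ under $p$ is the largest $j\le d$ with $v\in U_j(p)$. The assignment $\sigma_p\in\{0,1\}^V$ maps each variable to the parity of its depth.

**Lemma 4.** *Let $n=|V|$ be sufficiently large. Let $d,t$ be positive integers with $d\le(\log n)/32$ and $d\le t\le n^{1/4}$, and let $M=\lfloor n^{t/(16d)}\rfloor$. The sets $S_{j,x}$ can be chosen so that*

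1. *for every $T\subseteq V$ of size $t$, fewer than $9d$ indices $(j,x)$ satisfy $|S_{j,x}\cap T|\ge t/2$, and*
2. *the map $p\mapsto\sigma_p$ is injective.*

*Proof.* Put each variable in each set independently with probability $\rho=n^{-1/(2d)}\le2^{-16}$.

For a fixed $T$ and a fixed index, $|S_{j,x}\cap T|\ge t/2$ has probability at most $2^t\rho^{t/2}$. We have $M\le\rho^{-t/8}$ and $d2^t\le4^t\le\rho^{-t/8}$, so
$$dM\cdot2^t\rho^{t/2}\le\rho^{t/4}=n^{-t/(8d)}.$$
By a union bound over $T$ and over sets of $9d$ indices, (1) fails with probability at most $n^t\,n^{-9t/8}=o(1)$.

For (2), suppose that $p$ and $p'$ first differ in layer $j$. Consider a variable that lies in $U_j(p)$, does not lie in $S_{j,p'_j}$, and, if $j<d$, does not lie in $S_{j+1,p_{j+1}}$. Its depth is $j$ under $p$ and $j-1$ under $p'$, so $\sigma_p$ and $\sigma_{p'}$ differ on it.

Each variable has these properties independently, with probability at least $\rho^d(1-\rho)^2\ge1/(4\sqrt n)$. Hence (2) fails with probability at most $M^{2d}e^{-\sqrt n/4}\le n^{t/8}e^{-\sqrt n/4}=o(1)$. ∎

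Fix such sets, and let $f_A,f_B$ be an input to pointer chasing. With $p_0=1$, call $p\in[M]^d$ an *A-path* if $p_j=f_A(p_{j-1})$ for all odd $j\in[d]$. Call it a *B-path* if $p_j=f_B(p_{j-1})$ for all even $j\in[d]$. Define
$$R_A=\{\sigma_p:p\text{ is an A-path and }p_d\text{ is odd}\},$$
$$R_B=\{\sigma_p:p\text{ is a B-path and }p_d\text{ is odd}\}.$$

Each player can build their own constraint. Exactly one path is both an A-path and a B-path, namely the one that pointer chasing follows. By Lemma 4(2), the pair $R_A,R_B$ is satisfiable if and only if that path ends in an odd number.

### 5.2 The Intersections Are Sparse

Alice's paths branch in even layers, while Bob's branch in odd layers. A variable that drops out where Alice's path branches gets the value 1, and one that drops out where Bob's path branches gets the value 0. The proof below turns this disagreement into a bound on all common projections.

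**Lemma 5.** *For all $f_A,f_B$ and every $X\subseteq V$, we have $|\pi_X(R_A)\cap\pi_X(R_B)|\le2^{t+18d}$.*

*Proof.* Let $\mathcal P_0=\pi_X(R_A)\cap\pi_X(R_B)$, and assume that it is nonempty. For each $\theta\in\mathcal P_0$, fix an A-path $a(\theta)$ and a B-path $b(\theta)$ whose encodings both restrict to $\theta$.

We will shrink $\mathcal P_0$ in steps, marking some indices as we go. Marks are never removed. We maintain a nonempty set $\mathcal P\subseteq\mathcal P_0$, an odd number $i$ and an even number $j$, with the following invariant:

> For $\theta\in\mathcal P$, the paths $a(\theta)$ share their first $\min(i,d)$ entries, and the paths $b(\theta)$ share their first $\min(j,d)$ entries.

Initially $\mathcal P=\mathcal P_0$, $i=1$ and $j=0$. The invariant holds because every A-path starts with $f_A(1)$.

*Stopping.* If $i\ge d$ or $j\ge d$, then $|\mathcal P|=1$ and we stop. Otherwise let
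$$Y=X\cap U_i(a(\theta))\cap U_j(b(\theta)),$$
which does not depend on the choice of $\theta\in\mathcal P$. For a variable in $X\setminus Y$, the shared entries determine its depth under one of the two paths. All members of $\mathcal P$ therefore agree on $X\setminus Y$. If $|Y|<t$, then $|\mathcal P|<2^t$ and we stop.

*A step.* If we have not stopped, associate with each $\theta\in\mathcal P$ the two indices
$$\alpha(\theta)=(i+1,\,a(\theta)_{i+1}),\qquad\beta(\theta)=(j+1,\,b(\theta)_{j+1}).$$
They are distinct, as their layers have different parities. Moreover,
$$Y\subseteq S_{\alpha(\theta)}\cup S_{\beta(\theta)}.\tag{1}$$
Indeed, a variable of $Y$ in neither set would have odd depth $i$ under $a(\theta)$ and even depth $j$ under $b(\theta)$. This is impossible, since both encodings agree with $\theta$.

As long as some $\theta\in\mathcal P$ has both of its indices unmarked, mark them and record them as a *couple*. Afterwards, every $\theta\in\mathcal P$ has at least one marked index.

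Suppose that $\alpha(\theta)$ is marked for at least half of $\mathcal P$. Let $u\ge1$ be the number of marked indices in layer $i+1$. Choose the marked index that occurs most often as $\alpha(\theta)$, and keep only the assignments with that index. This retains a fraction at least $1/(2u)\ge2^{-u}$ of $\mathcal P$.

The remaining A-paths share entry $i+1$. They also share entry $i+2$, if it exists, because $f_A$ determines it. We increase $i$ by 2, which preserves the invariant, and charge the loss to layer $i+1$.

Otherwise, $\beta(\theta)$ is marked for at least half of $\mathcal P$. We then do the same with layer $j+1$ and $f_B$, and increase $j$ by 2.

*Counting.* Each step increases $i$ or $j$, so the process stops, and no layer is charged twice. If $z$ couples were recorded in total, then $2z$ indices were marked, and
$$|\mathcal P_0|\le2^{2z}\cdot2^t.$$

It remains to show that $z<9d$. We may assume that at least one step was performed. Let $T$ be a subset of size $t$ of the set $Y$ in the last step. The sets $Y$ only shrink, so by (1) the two sets of every couple cover $T$. Hence each couple contains an index whose set includes at least half of $T$. The couples are pairwise disjoint, so Lemma 4(1) gives $z<9d$. ∎

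### 5.3 The Trade-off

Having established sparsity, we can state the second lower bound.

**Theorem 5.** *Let $n$ be sufficiently large, $n\le N\le2^{n^{1/4}}$ and $r\ge1$. Every randomized $r$-message protocol that decides $(n,N)$-sparse Boolean pairs on $n$ variables has cost $N^{\Omega(1+(\log n)/r)}$.*

*Proof.* Let $d=r+3$. If $d>(\log n)/36$, then $(\log n)/r=O(1)$, and Corollary 1 suffices.

Otherwise, let $t=\lfloor(\log N)/2\rfloor$. The hypotheses of Lemma 4 hold, and
$$2^{t+18d}\le\sqrt N\sqrt n\le N.$$
By Lemma 5, the pair $R_A,R_B$ is $(n,N)$-sparse for every $f_A,f_B$. The protocol therefore solves $d$-step pointer chasing on $[M]$, and by Theorem 1 it has cost $\Omega(M/d)$.

Since $t\ge(\log N)/3$, we have $M\ge\lfloor N^{(\log n)/(48d)}\rfloor$, where the exponent is at least $3/4$. As $d\le\log N$ and $d\le4r$, the bound follows. ∎

The constraints in this proof can be taken to be tables with at most $M^d\le N^{(\log n)/32}$ rows. Theorem 5 thus bounds communication in terms of the number of shared variables and the sparsity, and not in terms of the size of the subproblems.

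Combining Theorems 3 and 5 with Lemma 1, we get the exact order of the exponent.

**Corollary 2.** *Let $n$ be sufficiently large, $n\le N\le2^{n^{1/4}}$ and $r\ge2$. For $(n,N)$-sparse Boolean pairs on $n$ variables, the optimal costs of $r$-round algorithms and of $r$-message protocols are both*
$$N^{\Theta(1+(\log n)/r)},$$
*with or without randomness. In particular, cost $N^{O(1)}$ is achievable if and only if $r=\Omega(\log n)$.*

The assumption $r\ge2$ is needed. If the first speaker holds an arbitrary relation and the other player holds a single assignment, then the pair is $(n,1)$-sparse. Deciding it with one message is the index problem, which takes $\Omega(2^n)$ bits [11].

### 5.4 Sparsity Along One Order

The enumeration algorithm used in [16] only needs $\mathsf{sol}(X)$ to be small for the initial segments $X$ of its variable order. Algorithm 1 uses sparsity on many other subsets. The following observation shows that the weaker assumption does not allow a comparable speed-up.

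**Proposition 1.** *Consider Boolean pairs on $v_1,\dots,v_n$ with $|\mathsf{sol}(\{v_1,\dots,v_i\})|\le1$ for every $i$. A randomized protocol of cost polynomial in $n$ needs $\Omega(n/\log n)$ messages to decide them.*

*Proof.* Given an $r$-message protocol of cost at most $n^c$, let $d=r+3$, and suppose that $d\le n/((c+2)\log n)$. Let $M=2^{\lfloor n/d\rfloor}\ge n^{c+2}/2$. Define $R_A$ and $R_B$ as before, but encode a path by writing its entries in binary, in order, and padding with zeros.

Each entry is determined from the previous one by $f_A$ or by $f_B$. By induction on the entries, a common prefix of an encoded A-path and an encoded B-path is a prefix of the encoding of the true path. The pair therefore satisfies the hypothesis. Theorem 1 gives cost $\Omega(M/d)=\Omega(n^{c+1})$, a contradiction for large $n$. ∎

## 6 Summary

We have determined how much interaction is needed to exploit sparse intersections. For large $n$, for $n\le N\le2^{n^{1/4}}$ and for $r\ge2$, the reduction of [16] can be carried out in $r$ rounds with exponent $O(1+(\log n)/r)$, and this is optimal up to a constant factor. For algorithms that use only checks, the lower bound holds already for constraints with few solutions. For subproblems of unrestricted size, it holds whatever messages their solvers exchange. Both lower bounds carry over to the weighted setting of [16] by setting all costs to zero.

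Some questions remain. We have not determined the constant in the exponent. Our lower bounds also say nothing about parallel algorithms that can read the whole instance, and it would be interesting to know the exact parallel complexity of sparse instances over specific families of global constraints.
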